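\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[rm,center,compact]{titlesec}
\usepackage[authoryear,round]{natbib}
\titlelabel{\thetitle.\quad}
\numberwithin{equation}{section}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}

\begin{document}
\title{Composite Estimation Beyond the Classical Rate\\ at Almost Every Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-8ex}

\begin{abstract}
Composition of Nadaraya--Watson estimators reduces the bias to $o(h^2)$ when the regression function has two continuous derivatives. With a bandwidth fixed in advance, this does not make the error $o_p(n^{-2/5})$. In this paper a data-driven bandwidth is constructed for which it does. The composite estimator is then asymptotically normal and free of bias, with a standard deviation of smaller order than $n^{-2/5}$, at all points outside a null set. The same holds at every higher smoothness, and the faster rate can be attained without knowing the smoothness. The exceptional set is as small as any method can make it. For a gauge $\varphi$, it can be made to have Hausdorff $\varphi$-measure zero for all regression functions if and only if $\varphi(t)\le t^{1-C/\log\log(1/t)}$ for some $C$ and all small $t$.
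\end{abstract}

\section{INTRODUCTION}

Kernel estimators with different bandwidths have long been combined to reduce bias, starting with the generalized jackknife \citep{SS,Bierens,JF}. \citet{LLWZ}, henceforth LLWZ, obtained such combinations by regressing initial estimators on a model-independent parameter; see also \citet{LLWZ2}. Their Theorem~4.4(1) states that the composite Nadaraya--Watson (N-W) estimator is asymptotically normal, with bias $o(h^2)$ under two continuous derivatives and $O(h^4)$ under four. Related constructions have since been studied for local linear smoothers \citep{Cheng}, nearest neighbour and radial methods \citep{OS,Cao}, and derivatives \citep{CB}. At smoothness $\beta$, the error bounds in this line of work go no further than the classical rate
$$\rho_n=n^{-\beta/(2\beta+1)}$$
of \citet{Stone}. Recently \citet{YSS} reduced the constant in front of this rate by adapting to the error distribution.

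The most striking claim of LLWZ, in their Remark~4.4(a), is that composition gives the rate $o(n^{-2/5})$ under two continuous derivatives. Their theorem yields this order for the bias, but not for the estimation error; see Examples~1 and~2 below. The known superefficiency results do not supply the claim either. Every member of a Sobolev class can be estimated faster than the minimax rate when the loss is integrated over $x$ \citep{BLZ}, and \citet{CL05} studied losses averaged over shrinking neighbourhoods. Such averages do not imply convergence at any individual $x$. At a single preassigned $x$, superefficiency for one function must be paid for at others \citep{Lepski,BL}. It is therefore natural to ask at how many points one estimator can beat $\rho_n$, for every smooth regression function.

We answer this question exactly. The results, which to our knowledge are new, have the following features.

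\begin{enumerate}
\item ({\it Convergence acceleration}) With a bandwidth $\hat h$ chosen from the data, the estimator of LLWZ keeps its normal limit and has no bias term, while the norming $(n\hat h)^{1/2}$ grows faster than $n^{2/5}$. This holds at all $x$ outside a null set, and it needs one derivative fewer of the design density.
\item ({\it Adaptation}) A second rule uses no knowledge of the smoothness. Outside a null set, one and the same estimator has error $o_p(n^{-2/5})$ under two continuous derivatives and $o_p(n^{-4/9})$ under four. The errors need only a finite variance.
\item ({\it Optimality}) We find the smallest possible size of the exceptional set, among all estimators, on the scale of Hausdorff measures. Both rules attain it.
\end{enumerate}

Two earlier ideas are used. Choosing a bandwidth by comparing estimators goes back to \citet{Lepski}. Unbiased estimation of high powers of a signal, and lower bounds from priors with matching moments, were developed for estimating norms by \citet{LNS} and \citet{CL11}. Here these tools determine how rare a region of large bias must be to escape detection.

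Section~2 explains by three examples what a bandwidth rule has to accomplish. The estimators are defined in Section~3, and their properties and optimality are stated in Section~4. All proofs are in the Appendix.

\section{ASYMPTOTIC REPRESENTATION AND MOTIVATING EXAMPLES}

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$, where
$$Y=r(X)+e,\qquad E(e|X)=0,\qquad Var(e|X)=\sigma^2\in(0,\infty),$$
and $X$ has density $f$ on $[0,1]$. We estimate $r(x)$ for $x$ in a fixed compact interval $I\subset(0,1)$ of positive length. For a kernel $K$ write $K_h(u)=K(u/h)/h$, and let
$$\hat r_h(x)=\frac{\sum_iY_iK_h(X_i-x)}{\sum_iK_h(X_i-x)}$$
be the N-W estimator, set to zero if the denominator vanishes.

Fix integers $m>s\ge1$ and distinct positive numbers $\tau_1,\ldots,\tau_m$. The intercept of a weighted least squares regression of $\hat r_{\tau_kh}(x)$ on $\tau_k^2,\ldots,\tau_k^{2s}$ has the form
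\begin{equation}\label{comp}
\tilde r_h(x)=\sum_{k=1}^mg_k\hat r_{\tau_kh}(x),\qquad
\sum_{k=1}^mg_k=1,\qquad \sum_{k=1}^mg_k\tau_k^{2i}=0\quad(1\le i\le s).
\end{equation}
Any fixed $g_k$ with these properties may be used. The case $s=1$ contains the estimator in Theorem~4.4(1) of LLWZ. Define
$$\bar r_h(x)=\sum_{k=1}^mg_k\frac{E\{YK_{\tau_kh}(X-x)\}}{E\{K_{\tau_kh}(X-x)\}},\qquad
b(h)=\sup_{0<h'\le h}\ \sup_{x\in I}|\bar r_{h'}(x)-r(x)|,$$
and put $K^*=\sum_kg_kK_{\tau_k}$ and $V=\int K^*(u)^2du$. For the estimator of LLWZ, $V$ is their ${\bf w}^TA_1({\bf w}){\bf w}$. Under the conditions and for the bandwidths used below,
\begin{equation}\label{rep}
\tilde r_h(x)=\bar r_h(x)+\frac1{nf(x)}\sum_{i=1}^nK^*_h(X_i-x)e_i+o_p\{(nh)^{-1/2}\}.
\end{equation}

{\it Example 1 (Power bandwidth)}. Let $r$ and $f$ have two continuous derivatives, so that $b(h)=o(h^2)$. For $h=n^{-1/5}$, the theorem of LLWZ gives
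\begin{equation}\label{old}
n^{2/5}\{\tilde r_h(x)-r(x)\}\stackrel{\cal D}\longrightarrow N\big(0,V\sigma^2/f(x)\big).
\end{equation}
Since $V>0$, the error is exactly of order $n^{-2/5}$. A smaller stochastic error requires $n^{1/5}h\to\infty$. \hfill$\Box$

{\it Example 2 (Larger deterministic bandwidth)}. Let $h_n\to0$ and $n^{1/5}h_n\to\infty$, however slowly. Take $X$ uniform and $K$ compactly supported. Choose $\xi$ with $\psi=\int K^*(u)\cos(\xi u)du\ne1$, and put
$$r(x)=\sum_{j\ge1}j^{-2}h_{n_j}^2\cos(\xi x/h_{n_j}).$$
This function has two continuous derivatives. If $n_j$ increases fast enough, then $j^{-2}h_{n_j}^2n_j^{2/5}\to\infty$, and at $h=h_{n_j}$ the $j$th term dominates the bias:
$$\bar r_h(x)-r(x)=j^{-2}h^2\{(\psi-1)\cos(\xi x/h)+o(1)\}.$$
For almost every $x$ these cosines do not tend to zero, so the error is not even $O_p(n^{-2/5})$. The amount by which the bandwidth is enlarged must therefore be learned from the data. \hfill$\Box$

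{\it Example 3 (Integrated criteria)}. Suppose a rule keeps the $L_p$ norm of the standardized bias below one. For $n$ near $2^J$, that bias exceeds $\lambda_J$ on a set of measure at most $\lambda_J^{-p}$. The gain in variance may grow arbitrarily slowly, so $\lambda_J$ must be allowed to do the same. For fixed $p$ the bounds $\lambda_J^{-p}$ need not be summable, and they do not prevent every $x$ from being bad infinitely often. This suggests letting $p$ increase with $n$. \hfill$\Box$

\section{COMPOSITE ESTIMATION WITH ESTIMATED BANDWIDTH}

\subsection{A High Moment of the Bias}

All tuning quantities depend on $n$ only through $J=\lfloor\log_2n\rfloor$. They need to be defined only for large $n$. Put
$$\bar n=2^J,\qquad \kappa=\frac1{4s+5},\qquad p=2\Big\lceil\frac{\kappa J}{48\log_2J}\Big\rceil.$$
Let $H$ be the set of integer powers of $2$ in $[\bar n^{-1/3},\bar n^{-\kappa}]$, and let $\cX$ be the set of multiples of $1/\bar n$ in $I$. For $h\in H$ define the standardized increment of the bias, and its $p$th moment, by
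$$\Delta_h(x)=(\bar nh)^{1/2}\{\bar r_h(x)-\bar r_{h/2}(x)\},\qquad
S(h)=\frac1{|\cX|}\sum_{x\in\cX}\Delta_h(x)^p.$$

Set aside $p$ disjoint pilot groups of $\lfloor\bar n/J^2\rfloor$ observations each. Together they form a vanishing fraction of the sample. Let $\tilde r_h^{(l)}$ be the estimator (\ref{comp}) computed from group $l$. We estimate $S(h)$ by
\begin{equation}\label{Shat}
\hat S(h)=\frac1{|\cX|}\sum_{x\in\cX}\prod_{l=1}^pZ_l(x),\qquad
Z_l(x)=(\bar nh)^{1/2}\{\tilde r^{(l)}_h(x)-\tilde r^{(l)}_{h/2}(x)\}.
\end{equation}
The factors come from independent groups, so only second moments of the errors will be needed, although $p\to\infty$. From now on $\tilde r_h$ is computed from the observations outside the pilot groups.

\subsection{Estimation}

We treat known and unknown smoothness separately.

(1) Suppose a smoothness index $\beta$ is given. Let $h_0=2^{-\lfloor J/(2\beta+1)\rfloor}$, which has the classical order $n^{-1/(2\beta+1)}$. Fix any sequence $a_J\to\infty$ with $a_J\le J$. Let $\hat A$ be the largest $A\in\{2,4,8,\ldots\}$ such that $A\le a_J$ and
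\begin{equation}\label{rule1}
\hat S(h)\le A^{-2p}\quad\mbox{for all }h\in H\cap[h_0/A,\,Ah_0].
\end{equation}
Put $\hat A=1$ if there is no such $A$. The first bandwidth is $\hat h_1=\hat Ah_0$.

(2) If $\beta$ is not given, let
\begin{equation}\label{rule2}
\hat h_2=\max\{h\in H:\ \hat S(h')\le1\mbox{ for all }h'\in H\mbox{ with }h'\le h\},
\end{equation}
and $\hat h_2=\min H$ if this set is empty.

The proposed estimators are $\tilde r_{\hat h_1}(x)$ and $\tilde r_{\hat h_2}(x)$.

\section{THEORETICAL PROPERTIES AND OPTIMALITY}

Let $\cC^\beta$ be the space of functions on $[0,1]$ whose derivative of order $\lfloor\beta\rfloor$ has modulus of continuity $o(t^{\beta-\lfloor\beta\rfloor})$ as $t\to0$. For integer $\beta$ this means exactly $\beta$ continuous derivatives. It is a Banach space under the usual H\"older norm $\|\cdot\|$, which for integer $\beta$ is the $C^\beta$ norm. For some $\beta$ with $2\le\beta<2s+2$, we use the following conditions.

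\begin{itemize}
\item[(C1)] $K$ is bounded and symmetric, $\int K(u)du=1$ and $\int|u|^\beta|K(u)|du<\infty$.
\item[(C2)] $r\in\cC^\beta$, $f\in\cC^{\beta-1}$, and $f>0$ on $[0,1]$.
\item[(C3)] $\sup_xE(e^21\{|e|>t\}\,|\,X=x)\to0$ as $t\to\infty$.
\end{itemize}

For a bounded kernel, Conditions (C4) and (C5) of LLWZ imply (C1) and (C2) with $\beta=2$ and $\beta=4$, respectively. For $\beta=4$ we take $s\ge2$. Condition (C3) is a Lindeberg condition, used only for asymptotic normality. It holds whenever $e$ is independent of $X$.

A {\it gauge} is a nondecreasing function $\varphi:(0,1]\to(0,\infty)$ such that $\varphi(0+)=0$ and $\varphi(t)/t$ is nonincreasing. A set is {\it $\varphi$-null} if it can be covered by open intervals $U_i$ with $\sum_i\varphi(|U_i|)$ arbitrarily small, that is, if its Hausdorff $\varphi$-measure is zero. Write $\ell(y)=\log y/\log\log y$. We call a set {\it thin} if it is $\varphi$-null for every gauge such that
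\begin{equation}\label{G}
\limsup_{t\to0}\frac{\log\{\varphi(t)/t\}}{\ell(1/t)}<\infty.
\end{equation}
Taking $\varphi(t)=t$ shows that thin sets have Lebesgue measure zero.

\medskip
\noindent{\bf Theorem 4.1.} {\it Under (C1)--(C3), $n^{1/(2\beta+1)}\hat h_1\to\infty$ in probability, and there is a nonrandom thin set $\mathcal N$ such that
$$\sqrt{n\hat h_1}\,\{\tilde r_{\hat h_1}(x)-r(x)\}\stackrel{\cal D}\longrightarrow N\Big(0,\frac{V\sigma^2}{f(x)}\Big),\qquad x\in I\setminus\mathcal N.$$
In particular, the error is $o_p(\rho_n)$ at these points. At every $x\in I$ it is $o_p(a_J^\beta\rho_n)$.}

\medskip
{\bf Remark 4.1.}
\begin{itemize}
\item[(a)] {\it Comparison}. For $\beta=2$ and $s=1$, the composition and the limit law are those of (\ref{old}), but the norming exceeds $n^{2/5}$ by a factor tending to infinity. On $\mathcal N$ the loss is at most the factor $a_J^\beta$, which can be made to grow as slowly as we please. Theorem~4.3 shows that some unbounded loss is unavoidable.
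\item[(b)] {\it Confidence intervals}. With consistent estimators of $\sigma^2$ and $f(x)$, the usual normal interval has length $o_p(\rho_n)$ and asymptotically exact coverage at each $x\in I\setminus\mathcal N$. Giving up coverage on a small fraction of the points was proposed by \citet{HH} and \citet{CLM}. Here the points given up form a fixed null set.
\item[(c)] {\it Scope}. As in LLWZ, the function $r$ is fixed as $n\to\infty$. The statements are not uniform in $r$, so they do not conflict with minimax bounds. The tuning constants are chosen for the proofs, and no claim is made about small samples. The whole of $(0,1)$ is handled by using countably many intervals $I$, since a countable union of thin sets is thin.
\end{itemize}

For the second rule, let $R_n=\min_{h\in H}\{b(h)+(nh)^{-1/2}\}$. This is the error bound of an oracle that knows the bias function $b$.

\medskip
\noindent{\bf Theorem 4.2.} {\it Under (C1) and (C2), the error $\tilde r_{\hat h_2}(x)-r(x)$ is\\
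(1) $o_p(\rho_n)$ for all $x\in I$ outside a nonrandom thin set;\\
(2) $O_p(R_n)$ for almost every $x\in I$;\\
(3) $O_p\{R_n(\log n)^{24/\kappa}\}$ for every $x\in I$.}

\medskip
{\bf Remark 4.2.} The rule (\ref{rule2}) does not involve $\beta$. With $s=2$ it gives both rates announced in the Introduction. Part~(2) also shows that, for a fixed function, the logarithmic price of pointwise adaptation \citep{Lepski,BL} need be paid only on a null set of points.

\medskip
We now show that these conclusions cannot be improved, even in the following submodel.

\begin{itemize}
\item[(M)] $X$ is uniform on $[0,1]$, $e\sim N(0,1)$ is independent of $X$, and $r\in\cC^\beta$ for a known $\beta\ge2$.
\end{itemize}
An estimator $T_n(x)$ is any jointly measurable function of $x$ and the sample. We write $P_r$ for the law of the sample.

\medskip
\noindent{\bf Theorem 4.3.} {\it Consider the model (M).\\
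(1) Suppose that for every $r\in\cC^\beta$ we have $T_n(x)-r(x)=o_p(\rho_n)$ at almost every $x\in I$. Let $\varphi$ be a gauge that violates (\ref{G}). Then there are $r\in\cC^\beta$, integers $n_j\uparrow\infty$ and a compact set $F\subset I$ that is not $\varphi$-null, such that
$$\inf_{x\in F}P_r\{|T_{n_j}(x)-r(x)|>j\rho_{n_j}\}\longrightarrow1.$$
(2) Let $0<d_n\to0$. No estimator satisfies, for every $r\in\cC^\beta$, $T_n(x)-r(x)=O_p(d_n\rho_n)$ at almost every $x\in I$.}

\medskip
The upper and lower bounds combine into a characterization.

\medskip
\noindent{\bf Theorem 4.4.} {\it Let $\varphi$ be a gauge. In the model (M), there is an estimator for which
$$\{x\in I:\ T_n(x)-r(x)\mbox{ is not }o_p(\rho_n)\}$$
is $\varphi$-null for every $r\in\cC^\beta$ if and only if (\ref{G}) holds.}

\medskip
{\bf Remark 4.3.}
\begin{itemize}
\item[(a)] {\it Dimension}. Take $\varphi(t)=t^{1-1/\sqrt{\log\log(1/t)}}$ near zero. Theorem~4.4 shows that every estimator fails to be $o_p(\rho_n)$, for some $r$, on a set of Hausdorff dimension one. In particular, no method has error $o_p(n^{-2/5})$ at every $x$ for every twice continuously differentiable $r$.
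\item[(b)] {\it Source of the threshold}. The statistic (\ref{Shat}) estimates a moment of the bias whose order is a small multiple of $\ell(n)$. In the other direction, two bounded laws for the standardized local signal cannot be distinguished once their first $3\ell(n)$ moments agree. Both facts point to bad sets of measure $\exp\{-C\ell(n)\}$.
\end{itemize}

\appendix
\section*{APPENDIX: PROOFS}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Throughout, $n$ is sufficiently large. Constants $C$ may depend on the model and on $K,\tau_k,g_k,I$, but not on $n,h,x$. Lemmas A.1--A.3 assume (C1) and (C2). Note that $|H|\le J$, $p\le J$ and $\bar n/C\le|\cX|\le\bar n$.

\medskip
\noindent{\bf Lemma A.1.} {\it As $h\to0$, $b(h)=o(h^\beta)$, and $\bar r_h$ is Lipschitz on $I$ with constant $C/h$.}

\medskip
\noindent{\it Proof.} Extend $r$ and $f$ by zero. By Taylor's formula, uniformly in $x\in I$ as $v\to0$,
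$$f(x+v)=Q_x(v)+o(|v|^{\beta-1}),\qquad \{r(x+v)-r(x)\}f(x+v)=P_x(v)+o(|v|^\beta).$$
Here $Q_x$ and $P_x$ are polynomials of degrees at most $\beta-1$ and $\beta$, with bounded coefficients, $Q_x(0)=f(x)$ and $P_x(0)=0$. The second expansion uses $r(x+v)-r(x)=O(|v|)$. On the whole line the two remainders are at most $C|v|^{\beta-1}$ and $C|v|^\beta$.

Integrate both expansions against $K_h(v)$. The odd powers vanish, and by dominated convergence the remainders become $o(h^{\beta-1})$ and $o(h^\beta)$. The second integral is $O(h^2)$, so division gives
$$\frac{E\{YK_h(X-x)\}}{E\{K_h(X-x)\}}-r(x)=\sum_{1\le i\le\beta/2}c_i(x)h^{2i}+o(h^\beta)$$
uniformly on $I$. Since $\beta/2<s+1$, the weights in (\ref{comp}) remove the sum.

The extended functions $f$ and $rf$ have bounded variation, and $|K_h|\le C/h$. Their convolutions with $K_h$ are therefore bounded and Lipschitz with constant $C/h$. The denominators are bounded away from zero on $I$, which gives the second claim. \hfill$\Box$

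\medskip
\noindent{\bf Lemma A.2.} {\it (1) Write $\sum_iW_i(x)Y_i$ for the estimator (\ref{comp}) computed from $N\ge\lfloor\bar n/J^2\rfloor$ observations, where $\bar n^{-1/3}/2\le h\le\bar n^{-\kappa}$. For each $x\in I$, with probability at least $1-\bar n^{-2}$,
\begin{gather}
\max_i|W_i(x)|\le\frac C{Nh},\qquad\sum_i|W_i(x)|\le C,\qquad\sum_i|W_i(x)||X_i-x|\le Ch,\label{W}\\
(\bar nh)^{1/2}\Big|\sum_iW_i(x)r(X_i)-\bar r_h(x)\Big|\le CJ^3h.\label{design}
\end{gather}
(2) Let $\hat h\in H$ be a function of the pilot groups, and let $x\in I$. Then $(n\hat h)^{1/2}\{\tilde r_{\hat h}(x)-\bar r_{\hat h}(x)\}=O_p(1)$. Under (C3), it converges in law to $N(0,V\sigma^2/f(x))$.}

\medskip
\noindent{\it Proof.} (1) It suffices to treat one N-W estimator and its population version. The variables $K_h(X-x)$ and $|K_h(X-x)|$ are bounded by $C/h$ and have second moments at most $C/h$. Their means are $f(x)+o(1)$ and $O(1)$. The variables
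$$|K_h(X-x)||X-x|\qquad\mbox{and}\qquad K_h(X-x)\{r(X)-r(x)\}$$
are bounded by $C/h$, and have means and second moments $O(h)$.

By Bernstein's inequality, the following holds with the required probability. The first two sample averages deviate from their means by at most $C\{J/(Nh)\}^{1/2}=o(1)$. The last two deviate by at most
$$C(Jh/N)^{1/2}+CJ/(Nh)\le CJ^3(h/\bar n)^{1/2}=o(h),$$
where we used $\bar nh^3\ge1/8$. This gives (\ref{W}). Dividing the fourth average by the first gives (\ref{design}).

(2) First let $h\in H$ be deterministic. The number of observations used is $N\sim n$. On the event in (1), the conditional variance of $\sum_iW_i(x)e_i$ is at most $C/(nh)$. Together with (\ref{design}), this gives tightness uniformly in $h\in H$.

Each denominator average tends to $f(x)$ in probability, so (\ref{rep}) holds for these $N$ observations along any sequence $h\in H$. Also $hE\{K_h^*(X-x)^2e^2\}\to V\sigma^2f(x)$. As $K^*$ is bounded and $nh\to\infty$, (C3) implies Lindeberg's condition. The normal limit thus holds along every sequence $h\in H$, hence uniformly over $H$ in Kolmogorov distance. Conditioning on the pilot groups completes the proof. \hfill$\Box$

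\medskip
\noindent{\bf Lemma A.3.} {\it With probability tending to one, for all $h\in H$ and all $v\ge J^{-2}$,}
\begin{equation}\label{test}
S(h)\le(v/2)^p\ \Longrightarrow\ \hat S(h)\le v^p\ \Longrightarrow\ S(h)\le(2v)^p.
\end{equation}

\noindent{\it Proof.} Put $\epsilon=J^4\bar n^{-\kappa}$. The choice of $p$ gives $J^{12p}\le J^{24}\bar n^{\kappa/2}$, so
\begin{equation}\label{small}
\epsilon J^{12p}\le J^{-8}.
\end{equation}
By a union bound, with probability tending to one, (\ref{W}) and (\ref{design}) hold for all pilot groups, all $x\in\cX$, and all bandwidths $h$ and $h/2$ with $h\in H$. Condition on such a design and fix $h\in H$. The processes $Z_1,\ldots,Z_p$ are independent, and their means $m_l$ satisfy $|m_l(x)-\Delta_h(x)|\le\epsilon$.

Write $Z_l(x)=(\bar nh)^{1/2}\sum_iw_i(x)Y_i$. The weights $w_i$ satisfy (\ref{W}). Using $|x-x'|\le|X_i-x|+|X_i-x'|$, we get
$$\sum_i|w_i(x)w_i(x')|\le\frac{C}{Nh}\,\omega(x,x'),\qquad \omega(x,x')=\min\Big\{1,\frac h{|x-x'|}\Big\}.$$
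Hence the covariance function $c_l$ of $Z_l$ satisfies $|c_l|\le J^4\omega$. For each $x$, the average of $\omega(x,x')$ over $x'\in\cX$ is at most $CJh\le\epsilon$.

Let $\Theta(x)=\max\{|\Delta_h(x)|,J^4\}$. Then
$$|m_l(x)|\le(1+J^{-4})\Theta(x),\qquad |m_l(x)m_l(x')|+|c_l(x,x')|\le(1+4J^{-4})\Theta(x)\Theta(x').$$
The product $\prod_lZ_l(x)$ has mean $\prod_lm_l(x)$ and covariance function
$$\Gamma(x,x')=\prod_l\{m_l(x)m_l(x')+c_l(x,x')\}-\prod_lm_l(x)m_l(x').$$
Replacing the factors one at a time, and using $p\le J$, gives
$$\Big|\prod_lm_l(x)-\Delta_h(x)^p\Big|\le2J\epsilon\,\Theta(x)^{p-1},\qquad
|\Gamma(x,x')|\le2J^5\omega(x,x')\{\Theta(x)\Theta(x')\}^{p-1}.$$
Since $p$ is even, $\Theta^{p-1}\le J^{-4}\Delta_h^p+J^{4p}$. Average over $\cX$, write $S=S(h)$, and use (\ref{small}):
\begin{align*}
|E\hat S(h)-S|&\le2J\epsilon(S+J^{4p})\le(S+J^{-2p})/4,\\
Var\{\hat S(h)\}&\le2J^5(J^{-8}S^2+2\epsilon J^{4p}S+\epsilon J^{8p})\le2J^{-3}(S+J^{-2p})^2.
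\end{align*}
By Chebyshev's inequality and a union bound, with conditional probability at least $1-32J^{-2}$,
$$|\hat S(h)-S(h)|\le\{S(h)+J^{-2p}\}/2\quad\mbox{for all }h\in H.$$
For $v\ge J^{-2}$ this gives $\hat S\le(3S+v^p)/2$ and $S\le2\hat S+v^p$. As $p\ge2$, (\ref{test}) follows. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem 4.1.} We work on the event (\ref{test}). Since $2\le\beta<2s+2$, all powers of $2$ in $[h_0/J,Jh_0]$ belong to $H$.

{\it Step 1: the bandwidth.} By Lemma~A.1, $(\bar nAh_0)^{1/2}b(Ah_0)\to0$ for each fixed $A$. Hence there are nonrandom powers of two $A_J\to\infty$, with $A_J\le a_J$, such that
\begin{equation}\label{AJ}
(\bar nA_Jh_0)^{1/2}b(A_Jh_0)\le A_J^{-2}/4.
\end{equation}
We always have $|\Delta_h(x)|\le2(\bar nh)^{1/2}b(h)$. Thus $S(h)\le(A_J^{-2}/2)^p$ for $h\le A_Jh_0$, and (\ref{test}) gives $\hat A\ge A_J$. This proves the first assertion.

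{\it Step 2: the exceptional set.} Put $\nu(h)=\max\{S(h)^{1/p},J^{-2}\}$. For $\lambda\ge1$ define the nonrandom set
$$B_J(\lambda)=\{x\in I:\ |\Delta_h(x)|>2\lambda\nu(h)\mbox{ for some }h\in H\}.$$
Each $x\in I$ is within $1/\bar n$ of some $x'\in\cX$. By Lemma~A.1,
$$|\Delta_h(x)-\Delta_h(x')|\le C(\bar nh)^{-1/2}\le J^{-2}.$$
If $x\in B_J(\lambda)$, it follows that $|\Delta_h(x')|>\lambda\nu(h)$ for some $h$. By Markov's inequality, for each $h$ there are fewer than $\lambda^{-p}\bar n$ such points $x'$. Therefore
\begin{equation}\label{cover}
B_J(\lambda)\mbox{ is covered by at most }J\lambda^{-p}2^J\mbox{ open intervals of length }2^{2-J}.
\end{equation}
Let $\lambda_J=A_J^{1/4}$ and $\mathcal N=\limsup_JB_J(\lambda_J)$. If $\varphi$ satisfies (\ref{G}), then
$$J\lambda_J^{-p}2^J\varphi(2^{2-J})\le4J\exp(-p\log\lambda_J+C_\varphi J/\log J).$$
This is summable in $J$, because $p$ is of order $J/\log J$ and $\lambda_J\to\infty$. Hence $\mathcal N$ is thin.

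{\it Step 3: the bias.} Let $x\in I\setminus\mathcal N$, so that $x\notin B_J(\lambda_J)$ for large $J$. Write $A=\hat A$, so $A_J\le A\le J$. By (\ref{rule1}) and (\ref{test}), $\nu(h)\le2A^{-2}$ for $h\in H\cap[h_0/A,Ah_0]$. Telescoping over these bandwidths gives
\begin{align*}
(\bar n\hat h_1)^{1/2}|\bar r_{\hat h_1}(x)-r(x)|
&\le(\bar nAh_0)^{1/2}b(h_0/A)+4\lambda_JA^{-2}\sum_{h\in H,\ h>h_0/A}(Ah_0/h)^{1/2}\\
&\le CA^{1/2-\beta}+C\lambda_JA^{-1}\le CA_J^{-3/4}\longrightarrow0.
\end{align*}
The normal limit now follows from Lemma~A.2(2). At an arbitrary $x\in I$, the bias is at most $b(a_Jh_0)=o(a_J^\beta\rho_n)$ and the stochastic error is $o_p(\rho_n)$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem 4.2.} Define $A_J$, $\lambda_J$, $B_J$ and $\mathcal N$ as above, with $a_J=J$. Their construction did not use (C3). Let $h_*$ be the largest $h\in H$ with $(\bar nh)^{1/2}b(h)\le1/4$. By (\ref{AJ}), $h_*\ge A_Jh_0$. If $h\in H$ exceeds $h_*$, then $b(h)\ge b(2h_*)>(2\bar nh_*)^{-1/2}/4$. Consequently $(nh_*)^{-1/2}\le CR_n$.

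On the event (\ref{test}), with $v=1$, we have $\hat h_2\ge h_*$, and $\nu(h)\le2$ for all $h\le\hat h_2$. For $x\notin B_J(\lambda)$, telescoping gives
$$|\bar r_{\hat h_2}(x)-r(x)|\le b(h_*)+4\lambda\sum_{h\in H,\ h>h_*}(\bar nh)^{-1/2}\le C\lambda(nh_*)^{-1/2}.$$
By Lemma~A.2(2), the stochastic error is $O_p\{(nh_*)^{-1/2}\}$.

For (1), take $\lambda=\lambda_J$. Outside $\mathcal N$ the error is then $O_p(A_J^{-1/4}\rho_n)$. For (2), take $\lambda=2$. By (\ref{cover}) and the Borel--Cantelli lemma, $\limsup_JB_J(2)$ has Lebesgue measure zero. For (3), take $\lambda=J^{24/\kappa}$. Then $\lambda^{-p}\bar n\le1$, so the count in Step~2 shows that $B_J(\lambda)$ is empty. \hfill$\Box$

\medskip
The remaining arguments take place in the model (M). There Pinsker's inequality bounds the total variation distance:
\begin{equation}\label{TV}
d_{TV}(P_r,P_{r'})\le\sqrt n\,\|r-r'\|_\infty.
\end{equation}

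\noindent{\bf Lemma A.4.} {\it Let $t_n>0$, and suppose that for every $r\in\cC^\beta$ we have $T_n(x)-r(x)=o_p(t_n)$ at almost every $x\in I$. Put
$$\Psi_n(r)=\int_IP_r\{|T_n(x)-r(x)|>t_n\}dx.$$
For each $\eta>0$, every open ball of $\cC^\beta$ contains an open ball $\mathcal B$ such that $\sup_{r\in\mathcal B}\Psi_n(r)\le\eta$ for all large $n$.}

\medskip
\noindent{\it Proof.} By (\ref{TV}) and Fatou's lemma, $\Psi_n$ is lower semicontinuous. By dominated convergence, $\Psi_n(r)\to0$ for each $r$. Hence the closed sets $\{r:\Psi_n(r)\le\eta\mbox{ for all }n\ge N\}$, $N\ge1$, cover $\cC^\beta$. Apply Baire's theorem. \hfill$\Box$

\medskip
We use the following perturbations. Fix $A\ge1$, $u\ge1$ and $0<\gamma<1/2$. Let $\zeta$ be infinitely differentiable and supported in $(0,1)$, with $0\le\zeta\le1$ and $\zeta=1$ on $[\gamma,1-\gamma]$. Put $h=An^{-1/(2\beta+1)}$ and $M=\lfloor1/h\rfloor$, so that $(nh)^{-1/2}=A^{-1/2}\rho_n$. The cells $[(c-1)h,ch)$, $c=1,\ldots,M$, cover $I$. Let $c(x)$ be the index of the cell containing $x$. For $r_0\in\cC^\beta$ and $\theta\in[0,u]^M$ define
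$$r_\theta=r_0+(nh)^{-1/2}\sum_{c=1}^M\theta_c\zeta_c,\qquad\zeta_c(x)=\zeta(x/h-c+1),$$
and write $P_\theta=P_{r_\theta}$. Call $x\in I$ {\it central} if $\zeta_{c(x)}(x)=1$. The other points of $I$ have measure at most $2\gamma$. Since the supports are disjoint,
\begin{equation}\label{norm}
\|r_\theta-r_0\|\le C_\zeta A^{-\beta-1/2}\max_c\theta_c.
\end{equation}
If $\theta$ and $\theta'$ differ in at most one coordinate, then
$$E_\theta(dP_{\theta'}/dP_\theta)^2=\Big\{\int_0^1e^{(r_\theta-r_{\theta'})^2}\Big\}^n\le\{1+h(e^{u^2/(nh)}-1)\}^n\le e^{2u^2}.$$
By the Cauchy--Schwarz inequality, as in \citet{BL}, every event $\mathcal E$ then satisfies
\begin{equation}\label{CS}
P_{\theta'}(\mathcal E)\le e^{u^2}P_\theta(\mathcal E)^{1/2}.
\end{equation}

The next lemma is the inductive step in the construction of $r$ and $F$.

\medskip
\noindent{\bf Lemma A.5.} {\it Let $T_n$ and $\varphi$ be as in Theorem~4.3(1). Let $r_*\in\cC^\beta$, $0<\epsilon<1$ and $L\ge1$. Let $\mu$ be a measure with bounded density, carried by a compact set $F\subset I$. For infinitely many $n$ there are $r'\in\cC^\beta$ with $\|r'-r_*\|\le\epsilon$, and a measure $\mu'$ with bounded density carried by a compact set $F'\subset F$, such that\\
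(i) $\mu'(I)\ge\mu(I)-3\epsilon$;\\
(ii) $\mu'(U)\le\mu(U)+\epsilon\varphi(|U|)$ for all intervals $U$ with $0<|U|\le1$;\\
(iii) $P_{r'}\{|T_n(x)-r'(x)|>L\rho_n\}\ge1-\epsilon$ for all $x\in F'$.}

\medskip
\noindent{\it Proof. Step 1: constants.} Let $D\ge1$ bound the density of $\mu$, and take $\gamma=\epsilon^2/(8D)$. Choose $A$ so large that $C_\zeta(L+3)A^{-\beta}\le\epsilon/2$, and put $u=(L+3)\sqrt A$. Then choose $\eta>0$ with $De^{u^2}\sqrt{2\eta}\le\epsilon^2/4$.

Apply Lemma~A.4 with $t_n=\rho_n$. In view of (\ref{norm}), it gives $r_0$ with $\|r_0-r_*\|<\epsilon/2$, and $\delta\in(0,1]$, such that for all large $n$
\begin{equation}\label{ball}
\Psi_n(r_\theta)\le\eta\quad\mbox{for all }\theta\in[0,\delta]^M.
\end{equation}
None of these choices depends on $n$. By (\ref{norm}), $\|r_\theta-r_*\|\le\epsilon$ for all $\theta\in[0,u]^M$.

{\it Step 2: two priors.} Let $q=\lceil3\ell(n)\rceil$ and $z_i=\delta i/q$ for $i=0,\ldots,q$. Lagrange interpolation gives numbers $\alpha_i$ with $u^j=\sum_i\alpha_iz_i^j$ for $0\le j\le q$, and
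$$\sum_i|\alpha_i|\le\sum_{i=0}^q\frac{(uq/\delta)^q}{i!(q-i)!}\le(2eu/\delta)^q.$$
Put $\pi=1/\sum_i\alpha_i^+$. Let $G_0$ have mass $\pi\alpha_i^+$ at $z_i$. Let $G_1$ have mass $\pi\alpha_i^-$ at $z_i$ and mass $\pi$ at $u$. Since $\sum_i\alpha_i=1$, both are probability measures. Their first $q$ moments agree, and
\begin{equation}\label{pi}
\log(1/\pi)=O\{\ell(n)\}.
\end{equation}
Let $\bar P_0$ and $\bar P_1$ be the laws of the sample when the $\theta_c$ are drawn independently from $G_0$ and $G_1$, respectively. We claim that $d_{TV}(\bar P_0,\bar P_1)\to0$.

With probability tending to one, each cell contains at most $2nh$ design points. Given such a design, the cells are independent. Cell $c$ has a sufficient statistic with law $N(v_c\theta_c,1)$, where $v_c^2=(nh)^{-1}\sum_i\zeta_c(X_i)^2\le2$.

The density of $N(t,1)$ relative to $N(0,1)$ is $\sum_jt^j{\rm He}_j/j!$, where the Hermite polynomials ${\rm He}_j$ are orthogonal with squared norms $j!$. The $j$th moments of $G_0$ and $G_1$ agree for $j\le q$ and differ by at most $u^j$ otherwise. So the $L_1$ distance between the two mixtures in one cell is at most
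$$\Big\{\sum_{j>q}\frac{(2u^2)^j}{j!}\Big\}^{1/2}\le\Big\{\frac{e^{2u^2}(2u^2)^q}{q!}\Big\}^{1/2}=n^{-3/2+o(1)}.$$
Summing over the $M\le n$ cells proves the claim.

{\it Step 3: failure on the cells with $\theta_c=u$.} Let $\mathcal E_x=\{|T_n(x)-r_0(x)|>2\rho_n\}$. For $\theta\in[0,\delta]^M$ we have $|r_\theta-r_0|\le\rho_n$. Thus (\ref{ball}) gives $\int_I\bar P_0(\mathcal E_x)dx\le\eta$, and Step~2 gives $\int_I\bar P_1(\mathcal E_x)dx\le2\eta$.

Now draw the $\theta_c$ independently from $G_1$, and define
$$\mu_\theta(dx)=\pi^{-1}1\{\theta_{c(x)}=u\}\mu(dx),\qquad
m_\theta(x)=P_\theta\{|T_n(x)-r_\theta(x)|\le L\rho_n\}.$$
If $x$ is central and $\theta_{c(x)}=u$, then $r_\theta(x)-r_0(x)=(L+3)\rho_n$, and so $m_\theta(x)\le P_\theta(\mathcal E_x)$. Conditioning on $\theta_{c(x)}=u$ is the same as replacing that coordinate by $u$. By (\ref{CS}) and Jensen's inequality, central points therefore satisfy
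$$E\{m_\theta(x)\,|\,\theta_{c(x)}=u\}\le e^{u^2}\bar P_1(\mathcal E_x)^{1/2}.$$
It follows that
$$E\int m_\theta\,d\mu_\theta=\int E\{m_\theta(x)\,|\,\theta_{c(x)}=u\}\mu(dx)\le2\gamma D+De^{u^2}\sqrt{2\eta}\le\epsilon^2/2.$$
By two applications of Markov's inequality, with probability at least $1/2$,
\begin{equation}\label{fail}
\mu_\theta\{x:m_\theta(x)>\epsilon\}\le\epsilon.
\end{equation}

{\it Step 4: the new measure.} The masses that $\mu_\theta-\mu$ gives to the cells are independent and centred, with total variance at most $D^2h/\pi$. Each of the two measures gives mass at most $Dh/\pi$ to a cell. By (\ref{pi}), $1/\pi=h^{-o(1)}$. Kolmogorov's maximal inequality thus shows that, with probability tending to one,
\begin{equation}\label{disc}
|\mu_\theta(U)-\mu(U)|\le h^{1/3}\quad\mbox{for all intervals }U.
\end{equation}
Fix $\theta$ satisfying (\ref{fail}) and (\ref{disc}), and put $r'=r_\theta$. By inner regularity, there is a compact set $F'\subset F\cap\{m_\theta\le\epsilon\}$ with $\mu_\theta(F')\ge\mu(I)-3\epsilon$. Let $\mu'$ be the restriction of $\mu_\theta$ to $F'$. Then (i) and (iii) hold.

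If $|U|\ge h^{1/4}$, then $h^{1/3}\le h^{1/12}\varphi(|U|)/\varphi(1)$, and (ii) follows from (\ref{disc}). If $|U|<h^{1/4}$, we use $\mu'(U)\le D|U|/\pi$. Since $\varphi(t)/t$ is nonincreasing, (ii) then follows provided that
\begin{equation}\label{need}
\varphi(h^{1/4})/h^{1/4}\ge D/(\epsilon\pi).
\end{equation}
As (\ref{G}) fails, there are $y_i\to0$ with $\log\{\varphi(y_i)/y_i\}/\ell(1/y_i)\to\infty$. Let $n$ be the first integer with $h^{1/4}\le y_i$. Then $\ell(n)=O\{\ell(1/y_i)\}$, and the left side of (\ref{need}) is at least $\varphi(y_i)/y_i$. By (\ref{pi}), (\ref{need}) holds for all large $i$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem 4.3.} (1) Start with $r^{(0)}=0$, $F_0=I$, $n_0=1$, and the uniform probability measure $\mu_0$ on $I$. For $j\ge1$, apply Lemma~A.5 to $r^{(j-1)},\mu_{j-1},F_{j-1}$, with $L=j+1$ and $\epsilon=\epsilon_j=2^{-j}/(6n_{j-1})$. This gives $n_j>n_{j-1}$ and $r^{(j)},\mu_j,F_j$.

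The functions $r^{(j)}$ converge in $\cC^\beta$ to some $r$, and $\|r-r^{(j)}\|_\infty\le1/n_j\le\rho_{n_j}$. By (iii) and (\ref{TV}), every $x$ in $F=\bigcap_jF_j$ satisfies
$$P_r\{|T_{n_j}(x)-r(x)|>j\rho_{n_j}\}\ge1-\epsilon_j-n_j^{-1/2}.$$

By (i) and (ii), $\mu_j(F_j)\ge1/2$ and $\mu_j(U)\le C_0\varphi(|U|)$ for all $j$, where $C_0=1+1/\{|I|\varphi(1)\}$. The compact sets $F_j$ decrease, so any open intervals $U_i$ that cover $F$ also cover some $F_j$. Hence $1/2\le C_0\sum_i\varphi(|U_i|)$, and $F$ is not $\varphi$-null.

(2) This part is a standard hypercube argument; compare the individual lower bounds in \citet[Chapter~3]{GKKW}. Suppose such an estimator exists. Take $A=u=1$ and $\gamma=|I|/4$, and choose $\eta>0$ with $\eta+e\sqrt\eta<|I|/2$. Lemma~A.4 with $t_n=\sqrt{d_n}\rho_n$ gives $r_0$ and $\delta\in(0,1]$ for which (\ref{ball}) holds.

Put $q_\theta(x)=P_\theta\{|T_n(x)-r_\theta(x)|>t_n\}$ for $\theta\in\{0,\delta\}^M$. Let $x$ be central, and obtain $\theta'$ from $\theta$ by switching the coordinate $c(x)$. For large $n$, $|r_\theta(x)-r_{\theta'}(x)|=\delta\rho_n>2t_n$. So (\ref{CS}) gives $1-q_{\theta'}(x)\le e\,q_\theta(x)^{1/2}$. Average over $\theta$ and integrate over the central points, which have measure at least $|I|/2$. This yields $|I|/2-\eta\le e\sqrt\eta$, a contradiction. \hfill$\Box$

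\medskip
\noindent{\bf Proof of Theorem 4.4.} If (\ref{G}) holds, apply Theorem~4.2(1) with a kernel satisfying (C1) and with $2s+2>\beta$.

Conversely, suppose (\ref{G}) fails and the exceptional set of $T_n$ is $\varphi$-null for every $r$. Since $\varphi(t)\ge\varphi(1)t$, these sets have Lebesgue measure zero, so Theorem~4.3(1) applies. It gives an $r$ whose exceptional set contains a set that is not $\varphi$-null. This is a contradiction. \hfill$\Box$

\end{document}
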